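# Removing Discoveries from the Pool: Boundary FDR Control with Total Hazard p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compound p-values are commonly built by pooling the null distributions of all test statistics. The pool, however, retains hypotheses that have already been rejected, and the support-line (SL) procedure applied to such p-values can have boundary false discovery rate (bFDR) close to one. We ask whether discoveries can be removed from the pool. We introduce *total hazard p-values*, which average null cumulative hazards and drop each hypothesis once the threshold passes its statistic. Under independence, SL on these p-values controls the bFDR at the nominal level for arbitrary heterogeneous nulls and arbitrary alternatives, with no tuning parameter. The bound is attained up to an exponentially small term, and the cumulative hazard is the most powerful valid choice in a natural class. With randomized tie-breaking, the guarantee covers permutation tests with unequal designs. The procedure retains every discovery that ordinary pooling makes at the same envelope-based guarantee. In a Gaussian model, it finds all the signals, while t-tests find none and ordinary pooling finds a bounded number.

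## 1 Introduction

Large-scale studies often test many hypotheses with few observations for each. Consider $m$ hypotheses, of which those in $\mathcal N_0$ are true nulls, and write $m_0=|\mathcal N_0|$ and $m_1=m-m_0$. Hypothesis $i$ has a real statistic $X_i$ with known nominal null CDF $F_i$, and small values count against the null. To keep the ranking given by the statistics, one can pool the null distributions:

$$
P_i^{\mathrm{avg}}=\frac1m\sum_{j=1}^m F_j(X_i). \tag{1}
$$

This construction underlies SAM (Tusher et al., 2001). Barber and Samworth (2026) show that it yields compound p-values, which are valid on average over the true nulls (Armstrong, 2022; Ignatiadis et al., 2025). For absolutely continuous $F_j$, Zhu, Barber and Ignatiadis (2026) establish a stronger property, which we state in an equivalent form.

**Definition 1.1.** $P_1,\dots,P_m$ are *density-compound p-values* over an interval $I\subseteq[0,1]$ if $m^{-1}\sum_{i\in\mathcal N_0}\mathbb P(P_i\in B)\le |B|$ for every Borel set $B\subseteq I$, where $|B|$ is Lebesgue measure.

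**Boundary FDR and the SL procedure.** Let $\sigma$ sort the statistics, so that $X_{\sigma(1)}\le\dots\le X_{\sigma(m)}$. The pooled p-values in this paper are nondecreasing along $\sigma$, and this order resolves any ties among them. With $P_{\sigma(0)}=0$, the SL procedure of Soloff et al. (2024) at level $\alpha\in(0,1)$ rejects the first

$$
R=\max\ \operatorname*{arg\,min}_{0\le k\le m}\Big(P_{\sigma(k)}-\frac{\alpha k}{m}\Big) \tag{2}
$$

hypotheses. Its boundary FDR is $\mathrm{bFDR}=\mathbb P(R>0,\ \sigma(R)\in\mathcal N_0)$. This equals $\alpha m_0/m$ for independent p-values with uniform nulls (Xiang et al., 2026).

**Two costs of pooling.** The first cost concerns validity. For independent statistics, Zhu et al. (2026, Theorem 3.4) prove a bound for SL on (1) whose computable form is

$$
\mathrm{bFDR}\le\frac{\alpha}{1-\gamma(\alpha)},\qquad \gamma(t)=\max_{j}\ \mathbb P_{X_j\sim F_j}\big(P_j^{\mathrm{avg}}\le t\big). \tag{3}
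$$

Their Propositions 2.2 and 3.3 show that, when the envelope $\gamma$ is unrestricted, the bFDR can approach one.

The second cost concerns power. In a randomization test, $F_j$ is computed from the data of unit $j$, so a strong signal can widen $F_j$ and raise everyone else's p-value. Xie et al. (2005) noted this bias and proposed leaving apparent discoveries out of the pool when estimating the FDR. Such a deletion makes a procedure more liberal, so it might be expected to aggravate the first problem.

The goal of this work is to decide whether discoveries can be removed from the pool with finite-sample bFDR control. We show that removal on the cumulative hazard scale addresses both costs. Section 2 defines the construction. Section 3 proves $\mathrm{bFDR}\le\alpha$ with no envelope condition (Theorem 3.1), extends this to heterogeneous permutation tests (Theorem 3.5), and characterizes all scales on which removal is valid (Theorem 3.8). Section 4 compares power with that of (1). Proofs are in Appendix A.

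## 2 Total Hazard p-values

### 2.1 Continuous Null Distributions

Suppose every $F_j$ is continuous, and let $\Lambda_j(x)=-\log\{1-F_j(x)\}\in[0,\infty]$ be its cumulative hazard.

**Definition 2.1 (Total hazard p-values).** Set

$$
\Lambda(x)=\sum_{j=1}^m\Lambda_j(x\wedge X_j),\qquad P_i^{\mathrm{haz}}=\frac{\Lambda(X_i)}{m}\wedge1. \tag{4}
$$

Relative to (1), the CDF is replaced by the cumulative hazard, and unit $j$ stops contributing once the threshold passes $X_j$. Truncation at one does not affect (2).

The process $\Lambda$ is classical in reliability theory (Norros, 1986; Shaked and Shanthikumar, 1987), and discarding rejected hypotheses is the principle behind step-down resampling (Westfall and Young, 1993). The resulting p-values are dependent, but they remain within the framework of Zhu et al. (2026).

**Proposition 2.2.** *If $X_1,\dots,X_m$ are independent and $X_i\sim F_i$ for $i\in\mathcal N_0$, then the $P_i^{\mathrm{haz}}$ are density-compound p-values over $[0,1)$.*

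**Example 2.3 (Gaussian means).** Observe $Y_{j1},\dots,Y_{jn}\overset{\mathrm{iid}}{\sim}\mathcal N(\mu_j,\sigma_j^2)$ independently across units, with $n\ge2$ and unknown variances, and test $\mu_j=0$. Let $X_j=-\bar Y_j^2$ and $Q_j=n^{-1}\sum_kY_{jk}^2$. Given $Q_1,\dots,Q_m$, the null CDFs are

$$
F_j(x)=\mathbb P_B(Q_jB\ge-x),\qquad B\sim\mathrm{Beta}\big(\tfrac12,\tfrac{n-1}2\big).
$$

Here (1) is a rotation p-value (Ignatiadis and Roquain, 2026; Zhu et al., 2026, Appendix A.1), and $F_j(X_j)$ is the two-sided t-test p-value.

### 2.2 Discrete Null Distributions

For finite randomization tests, we assume the following for some $\sigma$-field $\mathcal O$.

> **(D)** Given $\mathcal O$, each $F_j$ is known and has a finite support containing $X_j$, the statistics are independent, and $X_i\sim F_i$ for $i\in\mathcal N_0$.

**Permutation tests.** Let $Z_j\in\mathbb R^{n_j}$ be independent vectors with exchangeable entries under the null, and let $X_j=T_j(Z_j)$. Then (D) holds with $\mathcal O$ generated by the unordered entries of each $Z_j$, and with $F_j$ the permutation distribution of $T_j$. Sample sizes and statistics may vary across units.

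**Monte Carlo controls.** Suppose units are independent and each null $X_i$ is exchangeable with its own control statistics. Then (D) holds with $F_j$ the empirical CDF of $X_j$ and its controls, and $\mathcal O$ generated by these CDFs. The number of controls may vary across units.

Let $V_1,\dots,V_m$ be i.i.d. $\mathrm{Unif}(0,1)$, independent of the data. Write $F_j(x,v)=(1-v)F_j(x-)+vF_j(x)$, so that $U_j=F_j(X_j,V_j)$ is the usual randomized p-value. Define

$$
P_i^{\mathrm{haz}}=\Big[-\frac1m\sum_{j=1}^m\log\big\{1-\min\big(F_j(X_i,V_i),\,U_j\big)\big\}\Big]\wedge1, \tag{5}
$$

and let $\sigma$ sort the pairs $(X_i,V_i)$ lexicographically. The randomization never changes the order of distinct statistics.

## 3 bFDR for Total Hazard p-values

### 3.1 bFDR for Continuous Null Distributions

We allow conservative nulls in the following sense.

> **(C)** For $i\in\mathcal N_0$, the variable $U_i=F_i(X_i)$ lies in $(0,1)$ almost surely, and $\mathbb P(U_i>u)/(1-u)$ is nondecreasing in $u\in[0,1)$.

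This holds if $X_i\sim F_i$, and more generally if $U_i$ has a nondecreasing density.

**Theorem 3.1 (Nominal bFDR control).** *Let $F_1,\dots,F_m$ be continuous. Suppose the null statistics satisfy (C), are mutually independent, and are independent of the non-null statistics. Then SL at level $\alpha$ on the p-values (4) satisfies*

$$
\mathrm{bFDR}\le\alpha .
$$

The joint law of the non-null statistics is arbitrary.

To see why removal helps, consider the counterexample of Zhu et al. (2026). It confines each null to its own interval and separates the intervals by blocks of non-nulls. When a null falls early in its interval, (1) still charges the rest of its null mass. This charge cancels the gain from the next block, so every null has a fresh chance to be the last rejection. Under (4) the charge stops, and the next block is rejected along with the null.

In general, exact nulls arrive at rate at most one when time is measured by $\Lambda$. This alone does not prove the theorem, because the positions of the non-nulls on that scale depend on the nulls, and the SL boundary is not a stopping time. Our proof rests on an inequality for the maximum of a random walk in which each unit jumps at most once (Lemma A.1).

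The next result shows that the bound is sharp for every family of null distributions. Throughout, $\rho=\alpha e^{1-\alpha}<1$, and $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit-rate Poisson process, with $\Gamma_0=0$.

**Proposition 3.2 (Global null and Dirac alternatives).** *In Theorem 3.1, suppose $X_i\sim F_i$ for every null and $P_j^{\mathrm{avg}}=0$ for every non-null. Then $R-m_1$ is distributed as the largest maximizer of $\alpha k-\Gamma_k$ over $0\le k\le m_0$, and*

$$
\alpha-\frac{\rho^{m_0+1}}{1-\rho}\le\mathrm{bFDR}\le\alpha .
$$

Thus adding sure discoveries neither helps nor hinders the rejection of the other hypotheses. In the same configurations, SL on (1) has bFDR $\alpha m_0/m$ when the $F_j$ coincide, and it can exceed $\alpha$ when they differ (Zhu et al., 2026, Remark 3.7).

**Remark 3.3 (Ordinary p-values).** Let the $X_i$ be p-values and the $F_j$ uniform. With $E_{(k)}=-\log(1-X_{\sigma(k)})$ and $E_{(0)}=0$, the procedure minimizes

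$$
\sum_{j=1}^k(m-j+1)\big(E_{(j)}-E_{(j-1)}\big)-\alpha k .
$$

The sum is the total time on test (Barlow et al., 1972). Existing adaptive versions of SL replace $m$ by a single estimate of $m_0$ (Soloff et al., 2024; Mostow and Xiang, 2026), or by $m-1$ after a first rejection (Mostow et al., 2026). The last authors ask whether the estimate may keep decreasing as rejections accumulate, and note that the usual sequential rejection argument does not apply. Theorem 3.1 supplies a valid rule of this kind, although it is not a literal iteration of theirs.

**Remark 3.4 (Comparison with FDR results).** Adaptive step-down rules with FDR control are known for homogeneous nulls (Gavrilov et al., 2009) and heterogeneous nulls (Döhler et al., 2018). On (1), the procedure of Benjamini and Hochberg (1995), or BH, has FDR at most $1.93\alpha$ under independence (Barber and Samworth, 2026). These results concern the average rejection and give no nominal-level guarantee for the last one.

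### 3.2 bFDR for Discrete Null Distributions

The permutation bound of Zhu et al. (2026, Theorem 3.11) involves an envelope and requires the same number of equally likely values for each unit, with no ties across units. They treat unequal designs by sampling a common number of permutations, and leave heterogeneous grids open. None of these restrictions is needed for (5).

**Theorem 3.5 (bFDR for heterogeneous randomization tests).** *Under (D), SL at level $\alpha$ on the p-values (5) has $\mathrm{bFDR}\le\alpha$, conditionally on $\mathcal O$.*

The auxiliary variables $V_i$ can be avoided at a small cost. Suppose the supports $\mathcal S_j$ of the $F_j$ are disjoint. For $s\in\mathcal S_j$, define

$$
b(s)=\frac{F_j(s)-F_j(s-)}{1-F_j(s)}\wedge1,\qquad
P_i^{\mathrm{det}}=\Big[\frac1m\sum_{j=1}^m\ \sum_{s\in\mathcal S_j:\ s\le X_i\wedge X_j}b(s)\Big]\wedge1, \tag{6}
$$

with $b(s)=1$ at the largest point of $\mathcal S_j$. If unit $j$ has $B_j$ equally likely values, the $r$th smallest has weight $1/(B_j-r)$ for $r<B_j$.

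**Proposition 3.6 (A nonrandomized version).** *Under (D) with disjoint supports, SL at level $\alpha$ on (6) has $\mathrm{bFDR}\le\alpha e^{\alpha}$. In particular, running it at level $\alpha/(1+\alpha)$ gives $\mathrm{bFDR}\le\alpha$.*

**Remark 3.7 (Related discrete procedures).** The first weight, $1/(B_j-1)$, is the one that Lee et al. (2026) assign to a winning control in their competition-based compound p-values, for which they study FDR. Finite-sample bFDR guarantees are also available for conformal p-values with a shared calibration set (Gao et al., 2026) and for sign-based statistics (Soloff, 2026; Xiang and Weinstein, 2026).

### 3.3 Optimality of the Cumulative Hazard

One could remove discoveries from (1) without changing scale, or use a different scale. Let $\phi:[0,1)\to[0,\infty)$ be nondecreasing and continuously differentiable, with $\phi(0)=0$ and $\phi(1):=\phi(1-)$. Define

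$$
P_i^\phi=\Big[\frac1m\sum_{j=1}^m\phi\big(F_j(X_i\wedge X_j)\big)\Big]\wedge1 .
$$

Call $\phi$ *valid at level $\alpha$* if SL on these p-values has $\mathrm{bFDR}\le\alpha$ for all $m$, all continuous $F_1,\dots,F_m$, and all independent statistics with $X_i\sim F_i$ for $i\in\mathcal N_0$.

**Theorem 3.8 (Valid scales).** *For any fixed $\alpha\in(0,1)$, the function $\phi$ is valid at level $\alpha$ if and only if*

$$
\phi'(u)\ge\frac1{1-u}\qquad\text{for all }u\in[0,1).
$$

*In that case, on every dataset, SL on $P^{\mathrm{haz}}$ makes all the rejections that SL on $P^\phi$ makes.*

In particular, removal on the original scale, $\phi(u)=u$, is invalid at every level.

## 4 Comparison with Average-CDF p-values

### 4.1 Finite-Sample Dominance

To guarantee $\mathrm{bFDR}\le\alpha$ through (3), one runs SL on $P^{\mathrm{avg}}$ at a level $\beta$ with $\beta/\{1-\gamma(\beta)\}\le\alpha$. Total hazard p-values never lose a discovery made in this way.

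**Theorem 4.1 (Dominance).** *Suppose the $F_j$ are continuous, or that (D) holds with disjoint supports and $\gamma$ is computed given $\mathcal O$. Let $\hat\tau_\beta\le\beta$ be the threshold of SL on $P^{\mathrm{avg}}$ at level $\beta>0$. Whenever*

$$
\beta\le\alpha\{1-\gamma(\hat\tau_\beta)\},
$$

*SL on $P^{\mathrm{haz}}$ at level $\alpha$ makes all the rejections of SL on $P^{\mathrm{avg}}$ at level $\beta$. In the discrete case, this holds for every value of $V_1,\dots,V_m$.*

For example, Zhu et al. (2026) report 1,222 differentially expressed genes with a bFDR bound of about $0.0104$. Under their no-ties assumption, SL on (5) at the level of that bound retains all of them.

### 4.2 Connection to Frequentist LFDR

Let $f_j$ and $g_j$ be the nominal and actual densities of $X_j$. Assume $g_j=f_j$ for nulls and $\mathbb P(X_j>x)\le1-F_j(x)$ for non-nulls. By Tonelli's theorem, $\mathbb E\Lambda(x)=\int_{-\infty}^x\lambda$, where

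$$
\lambda(x)=\sum_{j=1}^mf_j(x)\,\frac{\mathbb P(X_j>x)}{1-F_j(x)},
\qquad\text{so that}\qquad
\frac{\sum_{j\in\mathcal N_0}f_j}{\sum_jg_j}\le\frac{\lambda}{\sum_jg_j}\le\frac{\sum_jf_j}{\sum_jg_j}.
$$

The left ratio is the frequentist local FDR of Xiang et al. (2026). The first-order condition for the population SL threshold sets the right ratio equal to $\alpha$ for $P^{\mathrm{avg}}$, and the middle ratio for $P^{\mathrm{haz}}$. Total hazard p-values therefore target a sharper upper bound on the local FDR.

### 4.3 Masking by Strong Signals

The difference can be large even when almost all hypotheses are null.

**Theorem 4.2 (Power separation).** *In Example 2.3, fix $n$, $m_1\ge1$ and $\alpha<1/n$, and let the $\sigma_j$ lie in a fixed compact subset of $(0,\infty)$. Let $\mu_j=(\log m)/\sqrt j$ for $j\le m_1$ and $\mu_j=0$ otherwise. At level $\alpha$, as $m\to\infty$:*

1. *SL on $P^{\mathrm{haz}}$ rejects all $m_1$ non-nulls with probability tending to one.*
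2. *SL and BH on the t-test p-values reject no non-null, with probability tending to one.*
3. *SL and BH on $P^{\mathrm{avg}}$ make at most $n/(1-n\alpha)$ rejections, with probability at least $1-\rho^{m_1}/(1-\rho)-o(1)$.*

With $n=5$ and $\alpha=0.1$, ordinary pooling is thus limited to ten discoveries, however large the fixed number $m_1$ is.

## 5 Discussion and Future Work

Removing discoveries from the pool on the cumulative hazard scale restores nominal bFDR control for heterogeneous nulls. Our comparisons are theoretical, and the size of the gain on real data remains to be measured. Three limitations suggest further work.

**Unknown individual nulls.** Construction (4) requires knowing which $F_j$ belongs to which unit. Randomization tests provide this, but oracle constructions that specify only the average null distribution do not.

**Very small groups.** A unit whose statistic is the most extreme of $B$ equally likely values still contributes about $1/(2B)$ to the total hazard on average. When $\alpha$ is of this order, a competition-based method may be preferable.

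**Dependence.** Our proof uses independence to control each null's hazard regardless of the other statistics. We do not know whether Theorem 3.1 extends to a useful class of dependent nulls.

## A Proofs of Technical Results

### A.1 Notation

Write

$$
G(x)=\alpha\,\#\{j:X_j\le x\}-\Lambda(x),\qquad G(-\infty)=0 .
$$

The boundary statistic of SL on (4) is the largest maximizer of $G$ over $\mathcal C=\{-\infty,X_1,\dots,X_m\}$, where $-\infty$ stands for no rejections.

For any p-values, it is immediate from (2) that the condition

$$
P_{\sigma(r)}-P_{\sigma(k)}\le\frac{\alpha(r-k)}m\qquad\text{for all }0\le k<r \tag{7}
$$

holds for $r=R$, and that it implies $R\ge r$.

### A.2 Technical Lemmas

We use three classical facts.

- **(F1)** For $a\in(0,1)$, $\mathbb P(\Gamma_k\le ak\text{ for some }k\ge1)=a$. This is the ballot theorem for a Poisson process (Takács, 1967).
- **(F2)** If a simple point process has a continuous compensator tending to infinity, then the compensator's values at the successive points form a unit-rate Poisson process (Meyer, 1971; Papangelou, 1972).
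- **(F3)** If $N$ is Poisson or a sum of independent indicators, with mean at most $\alpha\ell$, then $\mathbb P(N\ge r)\le\alpha^r\,\mathbb E\alpha^{-N}\le\alpha^{r-\ell}\rho^\ell$.

The main tool is the following lemma. Fix an integer $K\ge2$ and $q\in[0,1]$. A *schedule* is a finite deterministic sequence of steps. It drives an integer walk $W$ that starts at zero with a given set of *active* units. Steps are of two kinds:

- A *shift* by $d\in\mathbb Z$ adds $d$ to $W$.
- A *trial* $(j,p)$, where $0\le p\le q$, does nothing if unit $j$ is inactive. If $j$ is active, then with probability $p$, independently of the past, $j$ *fires*: $W$ increases by $K-1$ and $j$ becomes inactive. Otherwise $W$ decreases by one.

**Lemma A.1 (Maximum of a walk with removal).** *For every schedule, the probability that $W$ first attains its overall maximum at a firing is at most $Kq$.*

*Proof.* Let $M\ge0$ be the maximum of $W$. For an initial active set $S$ and $v\in\mathbb Z$, define

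$$
C_S(v)=\mathbb P(M\le v),\qquad \nu_S(v)=\mathbb P(M=v,\text{ first attained at a firing}).
$$

Thus $C_S(v)=0$ for $v<0$ and $\nu_S(v)=0$ for $v\le0$. We prove that

$$
\nu_S(v)\le q\big\{C_S(v)-C_{S\setminus i}(v-K)\big\}\qquad\text{for all }S,\ i\in S,\ v\in\mathbb Z, \tag{8}
$$

by induction on the length of the schedule.

For the empty schedule, $\nu_S=0$ and $C_S(v)=\mathbf 1\{v\ge0\}$, so (8) holds. It also holds for any schedule when $v\le0$, since the left side and the subtracted term vanish. Now take $v\ge1$, and use primes for the schedule with its first step deleted.

*Case 1: the first step is a shift by $d$.* This includes a trial of a unit outside $S$, which is a shift by zero for both $S$ and $S\setminus i$. Since $M=\max(0,d+M')$,

$$
\nu_S(v)=\nu'_S(v-d),\qquad C_S(v)=C'_S(v-d),\qquad C_{S\setminus i}(v-K)\le C'_{S\setminus i}(v-d-K).
$$

So (8) follows from the induction hypothesis at $v-d$.

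In the remaining cases, the first step is a trial $(j,p)$ with $j\in S$. For every set $T\ni j$ and every $w\ge0$,

$$
C_T(w)=p\,C'_{T\setminus j}(w-K+1)+(1-p)\,C'_T(w+1). \tag{9}
$$

*Case 2: $i=j$.* Note that $C_{S\setminus j}=C'_{S\setminus j}$, and put $c=C'_{S\setminus j}(v-K+1)$. If $j$ fires at the first step, then $M=v$ requires $M'=v-K+1$. This branch contributes at most $p\{c-C_{S\setminus j}(v-K)\}$ to $\nu_S(v)$. The other branch contributes $(1-p)\nu'_S(v+1)$. Using $p\le q$ in the first and the induction hypothesis in the second,

$$
\begin{aligned}
\nu_S(v)&\le q\{c-C_{S\setminus j}(v-K)\}+(1-p)\,q\{C'_S(v+1)-c\}\\
&=q\big\{pc+(1-p)C'_S(v+1)-C_{S\setminus j}(v-K)\big\}.
\end{aligned}
$$

By (9), this is (8).

*Case 3: $i\ne j$ and $v<K$.* The subtracted term in (8) is zero for both $i$ and $j$, so the claim is the one proved in Case 2.

*Case 4: $i\ne j$ and $v\ge K$.* The first step cannot reach level $v$, so

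$$
\nu_S(v)=p\,\nu'_{S\setminus j}(v-K+1)+(1-p)\,\nu'_S(v+1).
$$

Applying the induction hypothesis with unit $i$ to both terms gives

$$
\begin{aligned}
\nu_S(v)\le{}&q\big\{p\,C'_{S\setminus j}(v-K+1)+(1-p)\,C'_S(v+1)\big\}\\
&-q\big\{p\,C'_{S\setminus\{i,j\}}(v-2K+1)+(1-p)\,C'_{S\setminus i}(v-K+1)\big\}.
\end{aligned}
$$

By (9) with $(T,w)=(S,v)$ and $(T,w)=(S\setminus i,\,v-K)$, this is (8). The induction is complete.

Finally, add to $S$ a unit $i$ that has no trials. The walk is unchanged and $C_{S\setminus i}=C_S$. Summing (8) over $v$ yields

$$
\sum_v\nu_S(v)\le q\sum_v\mathbb P(v-K<M\le v)=Kq. \qquad\blacksquare
$$

### A.3 Proofs of Main Results

**Proof of Proposition 2.2.** Let $\Lambda_{-i}(x)=\sum_{j\ne i}\Lambda_j(x\wedge X_j)$, so that $\Lambda(x)=\Lambda_{-i}(x)+\Lambda_i(x)$ for $x\le X_i$. For a null $i$, we have $dF_i(x)=\mathbb P(X_i\ge x)\,d\Lambda_i(x)$ on $\{F_i<1\}$. By independence, for Borel $B\subseteq[0,\infty)$,

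$$
\mathbb P(\Lambda(X_i)\in B)=\mathbb E\int\mathbf 1_B\big(\Lambda_{-i}(x)+\Lambda_i(x)\big)\,dF_i(x)=\mathbb E\int_{x\le X_i}\mathbf 1_B(\Lambda(x))\,d\Lambda_i(x).
$$

The sum over nulls is at most $\mathbb E\int_{\{\Lambda<\infty\}}\mathbf 1_B(\Lambda)\,d\Lambda$. This is at most $|B|$, since $\Lambda$ is continuous and nondecreasing. Rescaling by $m$ proves the claim. $\blacksquare$

**Proof of Theorem 3.1.** Condition on the non-null statistics. For $i\in\mathcal N_0$, put $E_i=\Lambda_i(X_i)\in(0,\infty)$. By (C),

$$
\mathbb P(E_i>s+t\mid E_i>s)\ge e^{-t},\qquad s,t\ge0. \tag{10}
$$

In particular, $E_i$ and $X_i$ have no atoms. Define

$$
D(x)=\sum_{j\notin\mathcal N_0}\Big[\alpha\mathbf 1\{X_j\le x\}-\min\{\Lambda_j(x\wedge X_j),\,m\}\Big].
$$

Wherever one of these caps is active, $G$ is negative with or without the caps. We may therefore assume, without changing the maximizers of $G$, that

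$$
G(x)=D(x)+\sum_{i\in\mathcal N_0}\Big[\alpha\mathbf 1\{X_i\le x\}-\min\{\Lambda_i(x),E_i\}\Big].
$$

The function $D$ is finite. Apart from upward jumps at the non-null statistics, it is continuous and nonincreasing.

*Step 1: ties.* Almost surely, every null $i$ has the following properties:

(a) $X_i$ is the only solution of $\Lambda_i(x)=E_i$;

(b) $X_i\ne X_j$ for all $j\ne i$;

(c) $G(X_i)\ne G(y)$ for every $y\in\mathcal C$ with $y<X_i$.

Property (a) holds because a monotone function takes only countably many values more than once. Property (b) follows from independence.

For (c), fix the other statistics and let $G_{-i}$ be $G$ without the $i$th term. On $\{X_i>y\}$, the value $G(y)=G_{-i}(y)-\Lambda_i(y)$ does not depend on $X_i$, while $G(X_i)=G_{-i}(X_i)+\alpha-\Lambda_i(X_i)$. The other statistics cut the line into finitely many open intervals, and on each of them both $G_{-i}$ and $-\Lambda_i$ are nonincreasing. Hence all values of $X_i$ in one interval that produce a tie give the same value of $E_i$. A tie therefore forces $E_i$ into a finite set, which has probability zero.

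Since SL selects the largest maximizer, it follows that $\mathrm{bFDR}=\mathbb P(A)$, where $A$ is the event that a null statistic is the unique maximizer of $G$ over $\mathcal C$.

*Step 2: discretization.* Fix $K\ge2$ and let $\delta=\alpha/K$. For $i\in\mathcal N_0$ and $1\le\ell\le K^2$, set

$$
t_{i\ell}=\min\{x:\Lambda_i(x)\ge\ell\delta\},\qquad p_{i\ell}=\mathbb P\big(E_i\le\ell\delta\mid E_i>(\ell-1)\delta\big).
$$

Continuity gives $\Lambda_i(t_{i\ell})=\ell\delta$, and (10) gives $p_{i\ell}\le1-e^{-\delta}\le\delta$.

Build a schedule by visiting the distinct points among the $t_{i\ell}$ and the non-null statistics in increasing order. At a point $t$, first make the shift that brings the sum of all shifts to $\lfloor D(t)/\delta\rfloor$. Then run the trials $(i,p_{i\ell})$ with $t_{i\ell}=t$, in order of index.

Let unit $i$ fire at its $\ell$th trial when $(\ell-1)\delta<E_i\le\ell\delta$. By independence, the resulting walk has the law described in Lemma A.1 with $q=\delta$. If $A_K$ is the event that it first attains its maximum at a firing, then

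$$
\mathbb P(A_K)\le K\delta=\alpha .
$$

*Step 3: the limit.* Fix an outcome satisfying (a) and (b), and let $K\to\infty$. Once $K\alpha\ge\max_iE_i$, every null fires. By (a), the point at which $i$ fires converges to $X_i$. By (b), the firings and the non-null statistics eventually occur in the same order as the $X_j$.

At any stage of the visit to a point $t$, let $n_i$ be the number of trials that $i$ has undergone while active. Every trial with $\ell\delta<\Lambda_i(t)$ has been run, and none with $\ell\delta>\Lambda_i(t)$ has. Hence $|\delta n_i-\min\{\Lambda_i(t),E_i\}|\le\delta$. Once the shift at $t$ has been made,

$$
\delta W=\delta\lfloor D(t)/\delta\rfloor+\alpha\,\#\{\text{firings so far}\}-\sum_{i\in\mathcal N_0}\delta n_i .
$$

Thus $\delta W$ just after the firing of null $i$ converges to $G(X_i)$. Likewise, $\delta W$ just after the shift at a non-null statistic $X_j$ converges to $G(X_j)$.

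These are the only steps at which $W$ can increase, so its maximum is first attained at one of them or at the start. Consequently, on $A$, the event $A_K$ occurs for all large $K$. Fatou's lemma gives $\mathbb P(A)\le\liminf_K\mathbb P(A_K)\le\alpha$. $\blacksquare$

**Proof of Proposition 3.2.** For each non-null $j$, we have $F_l(X_j)=0$ for all $l$. So the non-nulls contribute nothing to $\Lambda$, and almost surely precede every null.

Hence $\Lambda$ is the continuous compensator of the counting process of the null statistics, in the filtration generated by the indicators $\mathbf 1\{X_i\le x\}$. Map the time axis increasingly onto $(0,1)$ and append an independent unit-rate Poisson process on $[1,\infty)$. By (F2), the values of $\Lambda$ at the ordered null statistics are distributed as $(\Gamma_1,\dots,\Gamma_{m_0})$.

This gives the law of $R-m_1$, and shows that $\mathrm{bFDR}=\mathbb P(\Gamma_k\le\alpha k\text{ for some }1\le k\le m_0)$. By (F1) and (F3), this is at least $\alpha-\sum_{k>m_0}\rho^k$. $\blacksquare$

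**Proof of Theorem 3.5.** Condition on $\mathcal O$, and list the union of the supports as $s_1<\dots<s_L$. When $X_i=s_r$, put $\tilde X_i=r-1+V_i$. Define continuous CDFs on $[0,L]$ by $\tilde F_j(r-1+v)=F_j(s_r,v)$ for $v\in[0,1]$.

The $\tilde X_i$ are independent, they are sorted by $\sigma$, and $\tilde X_i\sim\tilde F_i$ for nulls. Formula (5) is (4) for these statistics, so Theorem 3.1 applies. $\blacksquare$

**Proof of Proposition 3.6.** We adapt the leave-one-out comparison of Zhu et al. (2026). Condition on $\mathcal O$, and define $G$ using $\Lambda(x)=\sum_j\sum_{s\in\mathcal S_j,\,s\le x\wedge X_j}b(s)$. Let $M=\max_{\mathcal C}G$, which is also the maximum over all $x$.

For a null $i$ and $s\in\mathcal S_i$, let $A_s$ be the event that $i$ would be the boundary rejection if $X_i$ were set to $s$. This event depends only on the other statistics. It is empty if $b(s)>\alpha$, because $G$ would then jump downward at $s$. So consider only $s$ with $b(s)\le\alpha$, for which $\mathbb P(X_i=s)=b(s)\,\mathbb P(X_i>s)$.

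Let $s^+$ be the first point of $\mathcal S_i$ such that the weights of $\mathcal S_i\cap(s,s^+]$ sum to at least $\alpha$. It exists because the last point has weight one. For $B_s=\{X_i\ge s^+\}$,

$$
\mathbb P(B_s\mid X_i>s)=\prod_{s'\in\mathcal S_i\cap(s,s^+)}\frac1{1+b(s')}\ge e^{-\alpha}.
$$

Summing over nulls $i$ and their points $s$ with $b(s)\le\alpha$, and using independence, gives

$$
\mathrm{bFDR}\le e^\alpha\,\mathbb E\sum_sb(s)\mathbf 1_{A_s\cap B_s}. \tag{11}
$$

On $A_s\cap B_s$, let $G^s$ be the criterion with $X_i$ moved to $s$. It is maximized at $s$, agrees with $G$ below $s$, and satisfies $G^s(s)=G(s)+\alpha$. On $B_s$, unit $i$'s net contribution to $G$ over $(s,x]$ is nonpositive for every $x>s$. Hence

$$
G(x)\le G(s)+\alpha\quad(x<s),\qquad G(x)\le G(s)\quad(x>s).
$$

Since the supports are disjoint, $G(s-)=G(s)+b(s)$. The intervals $(G(s),G(s-)]$, over those $s$ for which $A_s\cap B_s$ occurs, are therefore disjoint subsets of $(M-\alpha,M]$. So the sum in (11) is at most $\alpha$.

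The final claim follows from $\beta e^\beta\le\beta/(1-\beta)$ with $\beta=\alpha/(1+\alpha)$. $\blacksquare$

**Proof of Theorem 3.8.** Suppose $\phi'(u)\ge1/(1-u)$ for all $u$. Then $\tilde F_j=1-\exp(-\phi\circ F_j)$ is a continuous CDF, and $P^\phi$ is (4) for these CDFs. Condition (C) holds because $(1-u)e^{\phi(u)}$ is nondecreasing, so Theorem 3.1 gives validity. Before truncation, the increments of $P^{\mathrm{haz}}$ along $\sigma$ are at most those of $P^\phi$. The containment follows from (7).

Conversely, suppose $c=(1-u)\phi'(u)<1$ for some $u$. By continuity, we may take $u>0$. Choose $\alpha'\in(\alpha,1)$ with $c\alpha'<\alpha$. Take $n$ nulls with law $\mathrm{Unif}[0,1]$. Add more than $n\phi(u)/\alpha$ non-nulls, each equal to $u$ and with nominal law $\mathrm{Unif}[1,2]$.

Let $\Lambda^\phi(x)=\sum_j\phi(F_j(x\wedge X_j))$, to which the non-nulls contribute nothing. The criterion $\alpha\,\#\{j:X_j\le x\}-\Lambda^\phi(x)$ is larger at $u$ than at any earlier point. The boundary rejection is therefore null whenever the criterion later exceeds its value at $u$.

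Write the $k$th null above $u$ as $u+\Gamma_k^{(n)}/n$. For fixed $J$, the vector $(\Gamma_k^{(n)})_{k\le J}$ converges in law to $(\Gamma_k)_{k\le J}$. Since $n(1-u)+o_p(n)$ nulls exceed $u$,

$$
\Lambda^\phi\big(u+\Gamma_k^{(n)}/n\big)-\Lambda^\phi(u)=c\,\Gamma_k^{(n)}+o_p(1),\qquad k\le J .
$$

Thus $\liminf_n\mathrm{bFDR}\ge\mathbb P(c\Gamma_k<\alpha k\text{ for some }k\le J)$. Letting $J\to\infty$ and using (F1) gives $\liminf_n\mathrm{bFDR}\ge\alpha'>\alpha$. $\blacksquare$

**Proof of Theorem 4.1.** Suppose SL on $P^{\mathrm{avg}}$ makes $r\ge1$ rejections, and let $g=\gamma(\hat\tau_\beta)<1$. Then $F_j(X_{\sigma(r)})\le g$ for every $j$. The map $u\mapsto-\log(1-u)$ has slope at most $1/(1-g)$ on $[0,g]$, and stopping at $X_j$ can only reduce an increment. So for continuous $F_j$ and $k<r$, with $X_{\sigma(0)}=-\infty$,

$$
\Lambda(X_{\sigma(r)})-\Lambda(X_{\sigma(k)})\le\frac{m\big(P^{\mathrm{avg}}_{\sigma(r)}-P^{\mathrm{avg}}_{\sigma(k)}\big)}{1-g}\le\frac{\beta(r-k)}{1-g}\le\alpha(r-k).
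$$

The middle inequality is (7) for $P^{\mathrm{avg}}$ at level $\beta$. The conclusion is (7) for $P^{\mathrm{haz}}$ at level $\alpha$.

In the discrete case, the same bound holds term by term for (5). The term $j=\sigma(k)$ has already stopped and has zero increment. For every other $j$, disjointness of the supports gives $F_j(X_{\sigma(k)},V_{\sigma(k)})=F_j(X_{\sigma(k)})$, while $F_j(X_{\sigma(r)},V_{\sigma(r)})\le F_j(X_{\sigma(r)})$. $\blacksquare$

**Proof of Theorem 4.2.** Gaussian tail bounds give $\max_{i\in\mathcal N_0}Q_i=O_p(\log m)$. For $j\le m_1$, both $\bar Y_j^2/\log^2m$ and $Q_j/\log^2m$ converge in probability to $1/j$. Also $\bar Y_i^2\le Q_i$ for all $i$.

So with probability tending to one, the non-nulls occupy ranks $1,\dots,m_1$ in order, and $F_i(X_{m_1})=0$ for every null $i$. We work on this event. By (7) with $k=0$, SL rejects a subset of what BH rejects, so in parts 2 and 3 it suffices to treat BH.

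*Part 1.* Let $P_j^t=F_j(X_j)$ be the t-test p-value. Then $\Lambda(X_{m_1})=-\sum_{j\le m_1}\log(1-P_j^t)$, which tends to zero in probability. When it is at most $\alpha$, condition (7) holds with $r=m_1$.

*Part 2.* The non-null t-statistics are $O_p(\log m)$, and the t distribution has polynomial tails. Hence $mP_j^t\to\infty$ in probability for $j\le m_1$.

If BH makes $\ell$ rejections, then at least $\ell-m_1$ null p-values are at most $\alpha\ell/m$. By (F3), this has probability at most $\alpha^{-m_1}\rho^\ell$. The number of rejections is therefore $O_p(1)$, and the BH threshold is $O_p(1/m)$.

*Part 3.* Since $\mathbb EB=1/n$, for each $k\le m_1$,

$$
mP_k^{\mathrm{avg}}\ \xrightarrow{\ p\ }\ \sum_{j=1}^{m_1}\mathbb P(B\ge j/k)=\mathbb E\lfloor kB\rfloor\ge\frac kn-1 .
$$

The right side exceeds $\alpha k$ when $k>n/(1-n\alpha)$. So with probability tending to one, the BH rejection count is not in the interval $(n/(1-n\alpha),\,m_1]$.

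It remains to consider larger counts. For $j\le m_1$, we have $\min_{i\in\mathcal N_0}F_j(X_i)\to1$ in probability. Since $\alpha<1/2$, with probability tending to one $\sum_{j\le m_1}F_j(X_i)\ge2\alpha m_1$ for all nulls $i$.

Let $\Psi=\sum_{i\in\mathcal N_0}F_i$. On this event, if BH makes $m_1+\ell$ rejections with $\ell\ge1$, then $\ell$ nulls satisfy $\Psi(X_i)\le\alpha(\ell-m_1)$. In particular, $\ell\ge m_1$. Given $Q_1,\dots,Q_m$, the number of nulls with $\Psi(X_i)\le\alpha\ell$ is a sum of independent indicators with mean at most $\alpha\ell$. By (F3), it reaches $\ell$ with probability at most $\rho^\ell$. Summing over $\ell\ge m_1$ completes the proof. $\blacksquare$
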